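# A Short Proof of the Cycle Length Bound in EOQ Models with Increasing Ordering Costs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Birbil, Bülbül, Frenk and Mulder (2015) bound the optimal cycle length of an economic order quantity model with backorders, opportunity costs and an increasing purchase-transportation cost function. We prove their bound, under their assumptions, by a single cost comparison: the cycle is shortened while the fill rate is kept fixed. The argument requires no formula for the optimal order-up-to level, no reduction to zero opportunity costs, no dominance lemma and no convexity. It also leads to a bound that is finite for every nonnegative increasing cost function. If that function has an affine majorant, their explicit formula can be replaced by a smaller one, which is attained in an example with zero opportunity costs.

**Keywords:** Inventory; EOQ cost model; ordering cost function; fill rate; cycle length.

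---

**1. Introduction.** The economic order quantity (EOQ) model of Harris (1913) has a convex objective function and an explicit solution. Both may be lost when the cost of buying and shipping an order is a general increasing function of its size. One must then search for a global minimum, and such a search needs a bounded interval that is known to contain an optimal cycle length.

Birbil et al. (2015) construct such an interval. Their paper labels no statement as a theorem. We take as its main result this construction, which consists of their Lemma 5.3 and their relations (38) and (39), and which covers both zero and positive opportunity costs. They first eliminate the order-up-to level, and then use the resulting formula to reduce the problem to zero opportunity costs (their Lemma 3.2). Next they solve an auxiliary convex problem with a constant ordering cost function, and transfer the conclusion back through a dominance result (their Lemma 5.1).

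These steps become unnecessary if the order-up-to level is retained and measured as a fraction of the order size. When this fraction is fixed, shortening the cycle cannot raise the opportunity cost, and it lowers the holding and backlog costs at a known minimum rate. It remains only to compare this saving with the expense of ordering more often.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the proof and a sharper bound. In Section 5 we use the same variables to recover the convexity results of Birbil et al. (2015). The contributions are (i) a direct proof of their upper bound, valid for every optimal solution; (ii) a bound that applies to every nonnegative increasing ordering cost function, with an explicit version under an affine majorant; and (iii) a short proof of their convexity result for affine ordering costs with nonnegative coefficients.

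**2. Review of Related Literature.** The closest work is Birbil et al. (2015). The model, the set $D$ and the number $w$ below are theirs, and so is the idea of bounding the ordering cost from below by its value at a trial cycle length. An earlier version appeared as a report (Birbil et al., 2009), and Frenk et al. (2014) study more general holding and backlog cost rates. We have seen only the abstracts of these two works, so our comparisons are with the 2015 paper. We know of no later proof of the bound.

The tools used here are standard. Fill rate and cycle length are the decision variables in, for example, Pentico and Drake (2009). Grubbström and Erdem (1999) and Cárdenas-Barrón (2001) treat models with backlogging by completing squares, and Minner (2007) derives EOQ formulas from cost comparisons. Lemma 4.1 below is an increasing differences argument in the sense of Topkis (1978). What we add is the application of these devices to a general increasing ordering cost function, and the sharper bound that results.

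**3. Mathematical Model.** Demand occurs at rate $\lambda>0$ and is fully backordered. Under an $(S,T)$ policy, an order of size $\lambda T$ raises the net inventory to $S\in[0,\lambda T]$ every $T>0$ time units. An order of size $Q$ costs $a+c(Q)$, where $a>0$ and $c:[0,\infty)\to[0,\infty)$ is the *ordering cost* function. Throughout, "increasing" means nondecreasing.

An item in stock costs $h+r\,c(\lambda T)/(\lambda T)$ per unit time, where $h>0$ is the out-of-pocket holding cost and $r\ge0$ is the opportunity cost rate. A backlogged item costs $b\in(0,\infty]$ per unit time, and $b=\infty$ forbids shortages.

Let $\theta=S/(\lambda T)$ be the fill rate. The stock on hand falls linearly from $\theta\lambda T$ to zero during a fraction $\theta$ of the cycle, so its time average is $\theta^2\lambda T/2$. Likewise, the average backlog is $(1-\theta)^2\lambda T/2$. The average cost is therefore

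$$G(\theta,T)=\frac{a+c(\lambda T)}{T}+\frac{r\theta^2}{2}\,c(\lambda T)+\frac{\lambda k(\theta)}{2}\,T, \tag{1}$$

where $k(\theta)=h\theta^2+b(1-\theta)^2$ and $\theta\in\Theta=[0,1]$. For $b=\infty$ we take $\Theta=\{1\}$ and $k(1)=h$.

Put $\eta=hb/(h+b)$ for finite $b$, and $\eta=h$ for $b=\infty$. Then

$$\min_{\theta\in\Theta}k(\theta)=\eta, \tag{2}$$

since for finite $b$ we have $k(\theta)=\eta+((h+b)\theta-b)^2/(h+b)$. The problem to be solved is

$$\min_{T>0}F_r(T),\qquad F_r(T):=\min_{\theta\in\Theta}G(\theta,T). \tag{P}$$

The inner minimum is attained, because $G$ is continuous in $\theta$ and $\Theta$ is compact. In the notation of Birbil et al. (2015), $F_r(T)=F_c(b,r,T)$ and $\eta=h/\zeta(b)$.

**4. Upper bounds on the optimal cycle length.** We first prove the bound of Birbil et al. (2015), using only (1) and (2). We then improve it.

**4.1 The main result.** Define

$$D=\left\{d>0:\ a+c(\lambda d)\le \tfrac12\lambda\eta d^2\right\}. \tag{3}$$

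**Theorem 4.1** *Let $c(\cdot)$ be increasing, $r\ge0$ and $0<b\le\infty$.*

*(i) If $d\in D$, then $F_r(T)>F_r(d)$ for every $T>d$. Hence every element of $D$ is an upper bound on every optimal solution of (P).*

*(ii) If $c(Q)\le\alpha Q+\beta$ for all $Q>0$, with $\alpha,\beta\ge0$, then $D$ contains*

$$w=\frac{\alpha}{\eta}+\sqrt{\frac{\alpha^2}{\eta^2}+\frac{2(a+\beta)}{\lambda\eta}}. \tag{4}$$

*(iii) If $c(\cdot)$ is also left continuous, then (P) has an optimal solution.*

*Proof.* (i) Choose $\theta$ with $F_r(T)=G(\theta,T)$, and use this same $\theta$ with cycle length $d$. Since $c(\lambda T)\ge c(\lambda d)$ and $k(\theta)\ge\eta$, relations (1) and (3) give

$$F_r(T)-F_r(d)\ \ge\ G(\theta,T)-G(\theta,d)\ \ge\ (T-d)\left(\frac{\lambda\eta}{2}-\frac{a+c(\lambda d)}{Td}\right)\ \ge\ \frac{\lambda\eta\,(T-d)^2}{2T}\ >\ 0.$$

(ii) The number $w$ is the positive root of $\frac12\lambda\eta w^2=a+\alpha\lambda w+\beta$, and the right-hand side is at least $a+c(\lambda w)$.

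(iii) An increasing left continuous function is lower semi-continuous, and hence so is $G$. Since $G(\theta,T)\ge a/T+\lambda\eta T/2$, the lower level sets of $G$ are compact subsets of $\Theta\times(0,\infty)$. Thus $G$ attains its minimum. □

The number $w$ is the bound $w_{\alpha,\beta}(b)$ in Lemma 5.3 of Birbil et al. (2015), and $D$ is the set in their relation (38). Taking the infimum over $d\in D$ in part (i) gives their bound $d_{\min}$ in (39). This completes the proof of their result, and the rest of the paper is not needed for it.

**4.2 A sharper bound.** The set $D$ can be empty, as it is for $c(Q)=\eta Q^2/(2\lambda)$. To obtain a bound in every case, we use the average cost without opportunity costs, which by (1) and (2) equals

$$F_0(T)=\frac{a+c(\lambda T)}{T}+\frac{\lambda\eta}{2}\,T. \tag{5}$$

**Lemma 4.1** *If $c(\cdot)$ is increasing and $0<d<T$, then $F_r(T)-F_r(d)\ge F_0(T)-F_0(d)$.*

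*Proof.* For fixed $\theta$, the difference

$$G(\theta,t)-F_0(t)=\tfrac12 r\theta^2c(\lambda t)+\tfrac12\lambda\,(k(\theta)-\eta)\,t$$

is increasing in $t$. Choose $\theta$ with $F_r(T)=G(\theta,T)$ and use $F_r(d)\le G(\theta,d)$. □

In particular, if $T_r$ minimizes $F_r$ and $T_0$ minimizes $F_0$, then $\min\{T_r,T_0\}$ minimizes $F_r$. This recovers Lemma 3.2 of Birbil et al. (2015). The next result turns any trial cycle length into an upper bound.

**Theorem 4.2** *Let $c(\cdot)$ be increasing, $r\ge0$ and $0<b\le\infty$. Every optimal solution $T^*$ of (P) satisfies*

$$T^*\le\frac{F_0(d)}{\lambda\eta}=\frac d2+\frac{a+c(\lambda d)}{\lambda\eta d}\qquad\text{for every } d>0. \tag{6}$$

*If also $c(Q)\le\alpha Q+\beta$ for all $Q>0$, with $\alpha,\beta\ge0$, then*

$$T^*\le W:=\frac{\alpha}{\eta}+\sqrt{\frac{2(a+\beta)}{\lambda\eta}}. \tag{7}$$

*Proof.* Let $\sigma(d)=\sqrt{2(a+c(\lambda d))/(\lambda\eta)}$. This function is positive and increasing, and $D=\{d>0:\sigma(d)\le d\}$. The arithmetic-geometric mean inequality applied to (5) gives $F_0(d)\ge\lambda\eta\,\sigma(d)$.

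If $\sigma(T^*)<T^*$, then $s=\sigma(T^*)$ satisfies $\sigma(s)\le\sigma(T^*)=s$. So $s\in D$ and $s<T^*$, contrary to Theorem 4.1(i). Hence $T^*\le\sigma(T^*)$.

For $d\ge T^*$ it follows that $\lambda\eta T^*\le\lambda\eta\,\sigma(d)\le F_0(d)$. For $d<T^*$, Lemma 4.1 and the optimality of $T^*$ give $F_0(T^*)\le F_0(d)$, and therefore

$$\lambda\eta T^*\le\lambda\eta\,\sigma(T^*)\le F_0(T^*)\le F_0(d).$$

This proves (6). For (7), take $d=\sqrt{2(a+\beta)/(\lambda\eta)}$, for which $F_0(d)\le\lambda\alpha+\lambda\eta d=\lambda\eta W$. □

For $d\in D$ the right-hand side of (6) is at most $d$. Also $W<w$ whenever $\alpha>0$, and $w/W\to2$ as $\alpha\to\infty$ with the other data fixed. The following example shows that no smaller bound than $W$ can be given in terms of $a,h,b,\lambda,\alpha$ and $\beta$ alone.

**Example 4.1 (A Capped Affine Ordering Cost)** Let $r=0$ and $K=\frac12\lambda\eta W^2-a$, so that $K\ge\beta$. Take $c(0)=0$ and $c(Q)=\min\{\alpha Q+\beta,K\}$ for $Q>0$. This function is increasing and left continuous, and

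$$F_0(T)=\min\left\{\lambda\alpha+\frac{a+\beta}{T}+\frac{\lambda\eta T}{2},\ \ \frac{\lambda\eta W^2}{2T}+\frac{\lambda\eta T}{2}\right\}.$$

Each of the two expressions has minimum value $\lambda\eta W$, and the second attains it at $T=W$. Hence $W$ is an optimal cycle length.

**5. Instances related to convex optimization problems.** Relation (1) also yields Lemmas 4.1, 4.3 and 4.4 of Birbil et al. (2015), which we collect in one statement. The proofs of parts (i) and (ii) and of their converses use essentially the tools of that paper. The simplification is in part (iii), which they derive from the explicit objective function and a result on convex ratios.

We need three standard facts (Boyd and Vandenberghe, 2004, Chapter 3). A function $\phi$ is convex on $(0,\infty)$ if and only if $\nu\mapsto\nu\phi(1/\nu)$ is. A product of nonnegative increasing convex functions of one variable is convex. Minimizing a nonnegative jointly convex function over one variable, ranging over a fixed interval, gives a convex function of the other.

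**Lemma 5.1** *The following hold, with convexity understood on $(0,\infty)$.*

*(i) Suppose that $r=0$, or that $b=\infty$ and $c(\cdot)$ is increasing. If $c(\cdot)$ is convex, then so is $\nu\mapsto F_r(1/\nu)$.*

*(ii) Suppose that $r=0$, or that $b=\infty$ and $c(Q)/Q$ is increasing. If $c(Q)/Q$ is convex, then so is $F_r$.*

*(iii) If $c(Q)=\alpha Q+\beta$ for $Q>0$, with $\alpha,\beta\ge0$, then $\nu\mapsto F_r(1/\nu)$ is convex for all $r\ge0$ and $0<b\le\infty$.*

*Conversely, if the conclusion of (i), respectively (ii), holds along a sequence of parameter values with $(a,h,r)\to(0,0,0)$ and $\lambda$ fixed, then $c(Q)$, respectively $c(Q)/Q$, is convex.*

*Proof.* If $r=0$ or $b=\infty$, the minimizing $\theta$ does not depend on $T$. So for (i) and (ii) it suffices to check the terms of (1) with $\theta$ fixed. In (i), substitute $T=1/\nu$. The terms $a\nu$, $\nu c(\lambda/\nu)$ and $\lambda k(\theta)/(2\nu)$ are convex. If $r>0$, then $c(\lambda/\nu)$ is convex as well, being an increasing convex function of a convex function. In (ii), only the opportunity cost term with $r>0$ needs attention, and $c(Q)=Q\cdot(c(Q)/Q)$ is convex by the product property.

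In (iii), relation (1) becomes

$$G(\theta,1/\nu)=\lambda\alpha+(a+\beta)\nu+\frac{r\beta}{2}\,\theta^2+\frac{\lambda}{2}\cdot\frac{k(\theta)+r\alpha\theta^2}{\nu}.$$

This is jointly convex on $\Theta\times(0,\infty)$, because $(x,\nu)\mapsto x^2/\nu$ is convex for $\nu>0$. Now minimize over $\theta$.

For the converses, taking $\theta=1$ in the upper estimate gives

$$0\le F_r(T)-\frac{c(\lambda T)}{T}\le\frac aT+\frac r2\,c(\lambda T)+\frac{\lambda hT}{2}\to0.$$

Pointwise limits preserve convexity, so $\nu c(\lambda/\nu)$, respectively $c(\lambda T)/T$, is convex. In the first case the convexity of $c(\cdot)$ follows from the first standard fact. □

**6. Conclusion and Future Research.** For increasing ordering costs, the cycle length bound of Birbil et al. (2015) follows from comparing two policies with the same fill rate. The same comparison leads to the bounds (6) and (7), which can supply the search interval in their algorithms. Neither bound involves $r$, and we have shown that (7) is attained only for $r=0$. It would be useful to determine the best bound for a prescribed positive opportunity cost rate.
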